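\documentclass[11pt,reqno]{amsart}

\usepackage[a4paper, marginratio={1:1, 2:3}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\id}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\tn}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\newtheorem{theorem}{Theorem}[section]
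\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\allowdisplaybreaks[4]

\begin{document}

\title[Limits for portmanteau tests under cumulant conditions]{Sharp limits for portmanteau tests in functional time series under cumulant conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The portmanteau test of B\"ucher, Dette and Heinrichs for locally stationary functional time series uses a fixed number $H$ of lags and an $L^2$-norm in rescaled time. We show that neither choice can be relaxed under their moment and cumulant conditions. For sample size $T$, the worst-case order of the statistic under the null hypothesis is exactly $\min(H^{1/2},T^{1/4})$. For fixed $H$, a supremum over time costs a factor $\log T$. For every unbounded sequence of maximal lags, and for the supremum version even with one lag, some stationary white noise meeting the conditions is rejected by the bootstrap test with probability tending to one along a subsequence. For fixed, sufficiently large constants in the conditions, we also find the minimax separation rates over all tests. Over all lags, the rate is $T^{-1/3}$.
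\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Every portmanteau test requires a decision on how many lags to inspect. A fixed number keeps the asymptotic theory simple, but leaves correlation at remote lags undetected. If the data are not stationary, one must also decide how to aggregate evidence over time, typically by an integral or by a supremum.

Functional versions of the test of \cite{BP} go back to \cite{GK} and \cite{KRS}, among others. \cite{BDH23} removed the assumption of stationarity. Their statistic is the maximum, over $H$ lags, of the $L^2$-norm of a sequential empirical autocovariance process, and they prove that a block multiplier bootstrap calibrates it for each fixed $H$. Dependence is controlled by summability of the Hilbert--Schmidt norms of the cumulant kernels of all orders, along with a bound on integrated covariances of lagged products. Assumptions of this type originate in \cite{Bri} and are common for functional data \citep{PT,AvD,BDH20}.

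There is good reason to expect that both design choices are a matter of convenience. For real-valued series, maxima over a growing number of lags have been treated by \cite{XW} and \cite{HM}, and without stationarity by \cite{Bas}. For functional data, \cite{LQWD} give concentration inequalities for empirical autocovariances. Suprema over time are used by \cite{STW}, and are mentioned as an alternative to the $L^2$-norm in a footnote of \cite{BDH20}. These results rest on mixing or coupling assumptions. In finite dimensions, however, cumulants of all orders are nearly as effective: the maximum over $H$ lags costs at most $H^\eps$ for any $\eps>0$, and the supremum over time costs a constant.

This paper shows that the situation is different in infinite dimensions. All results refer to the conditions of \cite{BDH23}, with the bound on lagged products read uniformly over non-negative lags (Condition~\ref{cond}).
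\begin{enumerate}
\item We determine the worst-case order of both statistics for all $H<T$. In particular, the empirical autocovariance processes converge uniformly over all lags at the exact worst-case rate $T^{-1/4}$. With one lag, the supremum statistic has worst-case order $\log T$, and the weak invariance principle can fail.
\item For every unbounded deterministic sequence of maximal lags, there is a stationary ergodic white noise for which the rejection probability of the bootstrap test has limit superior one. For the supremum version, this happens already with one lag.
\item The loss is not specific to this test. If the constants in the conditions are fixed and large enough, the minimax separation rate in the distance of \cite{BDH23} is $\min\{(H/T)^{1/2},T^{-1/3}\}$. We also obtain the exact rate for the supremum distance.
\end{enumerate}
Nothing here contradicts the theorems of \cite{BDH23}. Our examples have very rough sample paths, and we make no claim under additional mixing rates or eigenvalue decay.

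We are not aware of earlier lower bounds under these conditions. The closest counterexamples concern the central limit theorem, under $N$-tuplewise independence \citep{BrP} and for strongly mixing sequences in a Hilbert space \citep{GV}. As in the latter paper, we let independent coordinates act on different time scales, but our examples do satisfy the central limit theorem. We also borrow the idea of repairing low-order moments by a mixture component of small weight from the theory of $k$-wise independence; see \cite{OZ} and the references therein. The logarithm is produced by a conjugate Dirichlet kernel, in the spirit of the classical examples for the Rademacher--Menshov inequality \citep{KS}.

Section~\ref{sec:math} fixes the setting, and Section~\ref{sec:main} states the main results. The example behind the lower bounds is described in Section~\ref{sec:ex}. Section~\ref{sec:proofs} contains all proofs.

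\section{Mathematical Preliminaries}\label{sec:math}

The norm of $L^2([0,1]^j)$ is written $\|\cdot\|$ for every $j$. Kernels on $[0,1]^2$, such as $(f\otimes g)(x,y)=f(x)g(y)$, are identified with integral operators, and $\|\cdot\|_\op$ is the operator norm. For $F:[0,1]\to L^2([0,1]^2)$, put
\[
\tn{F}_2=\Big(\int_0^1\|F(u)\|^2\,\mathrm du\Big)^{1/2},\qquad \tn F_\infty=\sup_{u\in[0,1]}\|F(u)\|.
\]
A \emph{sign} is a random variable that is uniform on $\{-1,1\}$.

\subsection{Serial correlation under local stationarity}

A \emph{model} consists of a centred array $\{(X_{t,T})_{t\in\Z}:T\in\N\}$ in $L^2([0,1])$ and centred, strictly stationary series $(X^{(u)}_t)_{t\in\Z}$, $u\in[0,1]$, such that
\begin{equation}\label{eq:ls}
\|X_{t,T}-X_t^{(u)}\|\le\big(|t/T-u|+1/T\big)P^{(u)}_{t,T},\qquad 1\le t\le T,
\end{equation}
for some real random variables $P^{(u)}_{t,T}$. One observes $X_{1,T},\dots,X_{T,T}$. Write $Y_{t,h}=X_{t,T}\otimes X_{t+h,T}$ and $\gamma_h(u)=\ex[X_0^{(u)}\otimes X_h^{(u)}]$, and define
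\[
M_h(u)=\int_0^u\gamma_h(v)\,\mathrm dv,\qquad \hat M_{h,T}(u)=\frac1T\sum_{t=1}^{\lfloor uT\rfloor\wedge(T-h)}Y_{t,h}.
\]
For $H\in\N\cup\{\infty\}$, the hypothesis of interest is
\[
\bar H_0^{(H)}:\ M_h=0\quad\text{for all $h\in\N$ with $h\le H$.}
\]
We speak of a \emph{stationary white noise} if $X_{t,T}=X_t^{(u)}=X_t$ for all $t,T,u$ and $\bar H_0^{(\infty)}$ holds.

\subsection{Regularity conditions}

The following assumptions are Condition 2.1 of \cite{BDH23}. Here and below, numbering refers to the arXiv version of that paper.

\begin{condition}\label{cond}~
\begin{enumerate}
\item[(A1)] The moments $\ex|P^{(u)}_{t,T}|^4$ in \eqref{eq:ls} are uniformly bounded.
\item[(A2)] For each $j\in\N$, all moments $\ex\|X_{t,T}\|^j$ and $\ex\|X_0^{(u)}\|^j$ are at most $C_j<\infty$.
\item[(A3)] For each $j\ge2$, uniformly in $t_j$ and $T$,
\[
\sum_{t_1,\dots,t_{j-1}\in\Z}\|\cum(X_{t_1,T},\dots,X_{t_j,T})\|\le D_j<\infty .
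\]
Moreover, for $k\in\{2,3,4\}$ there are functions $\eta_k\ge0$ on $\Z^{k-1}$ with
\begin{equation}\label{eq:eta}
\sum_{t_1,\dots,t_{k-1}\in\Z}(1+|t_1|+\dots+|t_{k-1}|)\,\eta_k(t_1,\dots,t_{k-1})<\infty
\end{equation}
and the following properties. Let $1\le t_1,\dots,t_k\le T$, $u_1,\dots,u_k,v\in[0,1]$ and $Z_a\in\{X_{t_a,T},X_{t_a}^{(u_a)}\}$, and abbreviate $\eta=\eta_k(t_2-t_1,\dots,t_k-t_1)$. Then
\begin{enumerate}
\item[(i)] $\|\cum(X_{t_1,T}-X_{t_1}^{(t_1/T)},Z_2,\dots,Z_k)\|\le\eta/T$;
\item[(ii)] $\|\cum(X_{t_1}^{(u_1)}-X_{t_1}^{(v)},Z_2,\dots,Z_k)\|\le|u_1-v|\,\eta$;
\item[(iii)] $\|\cum(X_{t_1,T},\dots,X_{t_k,T})\|\le\eta$;
\item[(iv)] $\int_{[0,1]^2}|\cov(Y_1(\tau),Y_2(\tau))|\,\mathrm d\tau\le\eta_2(t_2-t_1)$ whenever each $Y_a(\tau_1,\tau_2)$ is either $X_{t_a,T}(\tau_1)$ or $Y_{t_a,h_a}(\tau_1,\tau_2)$ with $h_a\ge0$.
\end{enumerate}
\end{enumerate}
\end{condition}

In the original, (iv) is printed with $h_1,h_2\in\Z$. Taken literally, this excludes every non-degenerate i.i.d.\ sequence: for $h_1=-h_2=t_2-t_1\ne0$, the integral equals $\|\ex[X_0\otimes X_0]\|^2$. We therefore keep only the non-negative lags, which are the ones entering the statistics.

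For $\Lambda\ge1$, let $\Pc(\Lambda)$ be the class of models satisfying Condition~\ref{cond} such that $C_j,D_j\le(\Lambda j)^{4j}$ and such that the bound in (A1) and the sums in \eqref{eq:eta} are at most $\Lambda$. Our examples lie in $\Pc(\Lambda_0)$ for an absolute constant $\Lambda_0$, so they do not rely on fast growth of $C_j$ or $D_j$. Our upper bounds involve only finitely many of these constants.

\section{Limits to testing for serial correlation}\label{sec:main}

\subsection{The exact order of the test statistics}

For $1\le H<T$ and $q\in\{2,\infty\}$, consider
\[
\Sc^q_{H,T}=\sqrt T\max_{1\le h\le H}\tn{\hat M_{h,T}}_q .
\]
The statistic of \cite{BDH23} corresponds to $q=2$. With $H_*=H\wedge\lfloor T^{1/2}\rfloor$, define
\[
r_2(H,T)=\sqrt{H_*},\qquad r_\infty(H,T)=\sqrt{H_*}\,\log(eT/H_*^2).
\]

\begin{theorem}\label{thm:rate}
Let $\Lambda\ge\Lambda_0$. There are constants $c>0$ and $C_\Lambda<\infty$ such that, for all $T\ge3$, $1\le H<T$ and $q\in\{2,\infty\}$,
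\[
c\,r_q(H,T)\le\sup_{\Pc(\Lambda)}\ex\Big[\sqrt T\max_{1\le h\le H}\tn{\hat M_{h,T}-M_h}_q\Big]\le C_\Lambda\,r_q(H,T).
\]
The lower bound holds already for stationary white noises. The upper bound holds for every model satisfying Condition~\ref{cond}, with a constant depending on the model.
\end{theorem}

For $q=2$ and up to $\sqrt T$ lags, a union bound based on second moments is thus optimal, although cumulants of all orders are summable. Beyond $\sqrt T$ lags, the order no longer increases. If the observations lie in a fixed finite-dimensional space, the expectation is instead $O(H^\eps)$ for every $\eps>0$ and both values of $q$; see the comment following \eqref{eq:kappa}.

The least favourable model in Theorem~\ref{thm:rate} depends on $T$. The next result shows that fixing the model does not lead to a better rate.

\begin{theorem}\label{thm:single}
Let $q\in\{2,\infty\}$, and let $1\le H_T<T$ and $b_T\ge1$ be deterministic sequences with $\liminf_{T\to\infty} b_T/r_q(H_T,T)=0$. Then there is an ergodic stationary white noise in $\Pc(\Lambda_0)$ such that
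\[
\limsup_{T\to\infty}\pr\big(\Sc^q_{H_T,T}>b_T\big)=1 .
\]
\end{theorem}

Take $q=\infty$, $H_T=1$ and $b_T\to\infty$ with $b_T=o(\log T)$. For the resulting white noise, $\sqrt T\hat M_{1,T}$ has a Gaussian limit in $L^2([0,1]^3)$ by Theorem 3.4 of \cite{BDH23}. Its supremum norm is not stochastically bounded, so it is not tight in the Skorokhod space of $L^2([0,1]^2)$-valued functions.

\subsection{Failure of the bootstrap approximation}

Large values of a statistic do no harm if the critical values grow accordingly. To examine this, we recall the bootstrap of \cite{BDH23}. Let $m,n\in\{1,\dots,T\}$, and let $\hat\mu_{t,h}$ be the average of $Y_{s,h}$ over all $1\le s\le T-h$ with $|s-t|\le n$. With i.i.d.\ standard normal multipliers $R_l^{(k)}$, independent of the data, put
\[
\hat B_h^{(k)}(u)=\frac1{\sqrt{Tm}}\sum_{l=1}^{\lfloor uT\rfloor\wedge(T-h)}R_l^{(k)}\sum_{t=l}^{(l+m-1)\wedge(T-h)}(Y_{t,h}-\hat\mu_{t,h}).
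\]
The hypothesis $\bar H_0^{(H)}$ is rejected at nominal level $\alpha$ if
\[
\bar p^{\,q}_{H,T}=\frac1K\sum_{k=1}^K\id\Big(\max_{1\le h\le H}\tn{\hat B_h^{(k)}}_q\ge\Sc^q_{H,T}\Big)<\alpha .
\]
For $q=2$, fixed $H$ and suitable $m,n,K$, this test has asymptotic level $\alpha$ by Corollary 3.5 of that paper.

\begin{theorem}\label{thm:boot}
Let $m=m_T$, $n=n_T$, $K=K_T$ and $1\le H_T<T$ be deterministic sequences with $m=o(T)$. Suppose that either $q=\infty$, or $q=2$ and $(H_T)$ is unbounded. Then there is an ergodic stationary white noise in $\Pc(\Lambda_0)$ such that, for every $\alpha\in(0,1)$,
\[
\limsup_{T\to\infty}\pr\big(\bar p^{\,q}_{H_T,T}<\alpha\big)=1 .
\]
\end{theorem}

Hence no prescribed divergent sequence of maximal lags, however slow, is covered by Condition~\ref{cond}.

\subsection{Detection boundaries for arbitrary tests}

For $H\in\N\cup\{\infty\}$ and $\delta>0$, let $\Pc_0$ consist of the models in $\Pc(\Lambda)$ that satisfy $\bar H_0^{(H)}$, and let $\Pc_1(\delta)$ consist of those with $\sup_{h\le H}\tn{M_h}_q\ge\delta$. The minimax risk is
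\[
\mathcal R_q(\delta)=\inf_\varphi\Big\{\sup_{\Pc_0}\ex[\varphi]+\sup_{\Pc_1(\delta)}\ex[1-\varphi]\Big\},
\]
where $\varphi$ ranges over all randomized tests based on $T$ observations and $\sup\emptyset=0$. With $H_\dagger=H\wedge\lfloor T^{1/3}\rfloor$, define
\[
\delta_2=\sqrt{H_\dagger/T},\qquad \delta_\infty=\sqrt{H_\dagger/T}\,\log(eT/H_\dagger^3).
\]

\begin{theorem}\label{thm:minimax}
Let $\Lambda\ge\Lambda_0$ and $\eps\in(0,1)$. There are constants $c_\eps>0$ and $C_{\eps,\Lambda}<\infty$ such that, for all $T\ge3$, $H\in\N\cup\{\infty\}$ and $q\in\{2,\infty\}$,
\[
\mathcal R_q(c_\eps\delta_q)\ge1-\eps\qquad\text{and}\qquad\mathcal R_q(C_{\eps,\Lambda}\delta_q)\le\eps .
\]
For $q=2$, the second bound is achieved by comparing $\Sc^2_{H_\dagger,T}$ with a deterministic critical value that depends on $\Lambda$ and $\eps$.
\end{theorem}

The statistic of \cite{BDH23} is therefore rate optimal for any number of lags, provided that it is truncated at lag $T^{1/3}$ and used with a critical value of order $\sqrt{H_\dagger}$. Over all lags, the boundary is $T^{-1/3}$ for both distances. For one lag and the supremum distance, it is $T^{-1/2}\log T$.

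\section{A white noise that imitates a moving average}\label{sec:ex}

\subsection{Models under the alternative}

Let $I_1=[0,1/2)$ and $I_2=[1/2,1]$, and divide $I_2$ into $p$ intervals of equal length, called \emph{cells}. Let $g$ be the random step function that vanishes on $I_1$ and takes independent standard normal values on the cells. Take independent innovations $U_t,U_t',g_t$, $t\in\Z$, where $U_t,U'_t$ are signs and $g_t$ is a copy of $g$.

Fix a lag $h\in\N$, a Lipschitz function $\theta:[0,1]\to[-1/2,1/2]$, and a function $\psi$ supported on $I_2$ with $\|\psi\|\le1$. Define
\begin{equation}\label{eq:alt}
X_t^{(u)}=U_t\id_{I_1}+U'_t\id_{I_2}+\theta(u)U_{t-h}\psi+\sqrt{1-\theta(u)^2}\,g_t,
\end{equation}
and let $X_{t,T}$ be the value at $u=(t/T\vee0)\wedge1$. Then $\gamma_h(u)=\theta(u)\,\id_{I_1}\otimes\psi$, and the autocovariances at all other positive lags vanish. For $\theta=0$ we get an i.i.d.\ sequence, denoted by $(X_t^*)$.

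\begin{lemma}\label{lem:alt}
If $h\{\sup|\theta|+\operatorname{Lip}(\theta)\}\le1$, then the model \eqref{eq:alt} lies in $\Pc(\Lambda_0)$.
\end{lemma}

Now let $L\ge8$, $T\ge3$ and $H,J\ge1$ be integers with
\begin{equation}\label{eq:HJ}
H^2J^3\le T,
\end{equation}
and put
\[
N=L^2T,\qquad p=4^N,\qquad \rho=L^{-2}\sqrt{H/T},\qquad f(x)=1+\sum_{k=1}^J\sin(2\pi kx).
\]
Note that $\sup|f|\le2J$, $\sup|f|+\operatorname{Lip}(f)\le9J^2$ and $2J\rho\le1/2$. Let $\Xi$ be the set of triples $\xi=(h,\phi,\psi)$, where $1\le h\le H$, $\phi\in[0,1)$, and $\psi$ is a step function on the cells with $1/2\le\|\psi\|\le1$. We associate with $\xi$ the model \eqref{eq:alt} with $\theta=\rho f(\cdot+\phi)$, and write $\Q_\xi$ for the law of its sample of size $T$.

\begin{lemma}\label{lem:signal}
There are absolute constants $c,C>0$ such that, in the model associated with any $\xi=(h,\phi,\psi)\in\Xi$,
\[
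\tn{M_h}_2\ge c\rho,\qquad \tn{M_h}_\infty\ge c\rho\log(eJ),\qquad \sup_u\ex\|\hat M_{h,T}(u)-M_h(u)\|^2\le C/T.
\]
\end{lemma}

\subsection{Models under the null hypothesis}

All lower bounds are derived from the following result.

\begin{proposition}\label{prop:main}
Under \eqref{eq:HJ}, there are an $N$-dependent stationary white noise $(X_t)$ in $\Pc(\Lambda_0)$ and a probability measure $\nu$ on $\Xi$ such that the law of $(X_1,\dots,X_T)$ is within total variation distance $5/L$ of $\int\Q_\xi\,\nu(\mathrm d\xi)$. The series is a shift-equivariant function of an i.i.d.\ sequence, and $X_t(\tau)$ has the law of $X_t^*(\tau)$ for each $\tau$.
\end{proposition}

The white noise consists of long blocks. Most of them follow \eqref{eq:alt} with a random lag, phase and direction $\psi$. Since $\psi$ is spread over very many cells, this dependence hardly contributes to Hilbert--Schmidt norms of cumulants. It does contribute to (A3)(iv), which is a trace-type condition. A small fraction of the blocks is therefore designed to cancel that contribution exactly, at all lags simultaneously. Restriction \eqref{eq:HJ} ensures that this can be done with a positive semidefinite covariance matrix.

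To obtain a single series that works for infinitely many sample sizes, we place such examples side by side.

\begin{lemma}\label{lem:glue}
Let $X^{[1]},X^{[2]},\dots$ be independent series from Proposition~\ref{prop:main}, with arbitrary admissible parameters. Let $\mathcal I_1,\mathcal I_2,\ldots\subset[0,1]$ be disjoint intervals of lengths $w_1,w_2,\dots$ Define $X_t$ on $\mathcal I_i$ as $X^{[i]}_t$ composed with the increasing affine map from $\mathcal I_i$ onto $[0,1]$, and as zero outside these intervals. Then $X$ is an ergodic stationary white noise in $\Pc(\Lambda_0)$, and $\Sc^q_{H,T}(X)\ge w_i\,\Sc^q_{H,T}(X^{[i]})$ for all $i,q,H,T$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

The constants $c,C$ may change from line to line. They are absolute, except in the proofs of the upper bounds, where they may depend on $\Lambda$. The main theorems are proved first, followed by the statements of Section~\ref{sec:ex}, whose proofs do not use them.

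\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rate}]
Write $X_t=X_{t,T}$ and, for $h\ge0$,
\[
S_h(k)=\sum_{t=1}^{k\wedge(T-h)}(Y_{t,h}-\ex Y_{t,h}).
\]

\emph{Step 1: bias and second moments.} Applying (i) and (ii) to each of the two factors gives, for $1\le t\le T-h$,
\[
\|\ex Y_{t,h}-\gamma_h(v)\|\le\{\eta_2(h)+\eta_2(-h)\}\{|t/T-v|+(h+1)/T\}.
\]
Letting $T\to\infty$ with $t/T\to v$ and using (iii), we obtain $\|\gamma_h(v)\|\le\eta_2(h)$. Integrating the display over $v\in[(t-1)/T,t/T]$ and summing over $t$ leaves out at most $(h+1)/T$ of the interval $[0,u]$. By \eqref{eq:eta}, uniformly in $h\ge1$,
\begin{equation}\label{eq:bias}
\sup_v\|\gamma_h(v)\|\le\Lambda/h,\qquad \tn{\ex\hat M_{h,T}-M_h}_\infty\le C/T .
\end{equation}
By (iv), for all $h\ge0$ and real $c_t$,
\begin{equation}\label{eq:var}
\ex\Big\|\sum_{t=1}^{T-h}c_t(Y_{t,h}-\ex Y_{t,h})\Big\|^2\le\Lambda\sum_tc_t^2 .
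\end{equation}
For $0\le k_1\le\dots\le k_J\le T$, this implies the Rademacher--Menshov bound
\begin{equation}\label{eq:RM}
\ex\max_{j\le J}\|S_h(k_j)\|^2\le CT\log^2(eJ).
\end{equation}
Indeed, each $S_h(k_j)$ is a sum of at most one increment from each of $O(\log(eJ))$ dyadic levels, and the second moments within a level add up to at most $\Lambda T$.

Bounding the maximum over $h$ by a sum of squares proves the claim for $q=2$, $H\le\sqrt T$, and for $q=\infty$, $H\le T^{2/5}$. For $H>\sqrt T$, the rates $r_2$ and $r_\infty$ are of the same order. It remains to treat $q=\infty$ and $H>T^{2/5}$.

Let $\Pi$ be the projection onto $\lfloor\sqrt T\rfloor$ leading eigenfunctions of $T^{-1}\sum_{t=1}^T\ex Y_{t,0}$, and let $\Pi^\perp=\Id-\Pi$. Split $S_h=S_h'+S_h''$ orthogonally, with $S_h''=(\Pi\otimes\Pi)S_h$.

\emph{Step 2: the part $S'_h$.} The operator just used has trace at most $C_2$, so its remaining eigenvalues are at most $C_2/\sqrt T$. By \eqref{eq:var} at lag zero,
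\[
\lambda:=\Big\|\sum_{t=1}^T\Pi^\perp X_t\otimes\Pi^\perp X_t\Big\|_\op\le C_2\sqrt T+\|S_0(T)\|\quad\text{satisfies}\quad\ex\lambda\le C\sqrt T .
\]
The uncentred summands of $S_h'$ are $Y'_{t,h}=X_t\otimes\Pi^\perp X_{t+h}+\Pi^\perp X_t\otimes\Pi X_{t+h}$. We use the inequality $\|\sum_t x_t\otimes y_t\|^2\le\sum_t\|x_t\|^2\,\|\sum_t y_t\otimes y_t\|_\op$, followed by the Cauchy--Schwarz inequality. For every $h$ and every $I\subset\{1,\dots,T-h\}$ with $|I|\le H_*^2$, they give
\[
\Big\|\sum_{t\in I}Y'_{t,h}\Big\|\le\Theta:=2\sqrt{H_*}\,\Big(\sum_{t=1}^T\|X_t\|^4\Big)^{1/4}\lambda^{1/2},\qquad\text{where }\ex\Theta\le C\sqrt{H_*T}.
\]
Thus all increments of all $S'_h$ over at most $H_*^2$ steps are bounded by $\Theta+\ex\Theta$. If $H>\sqrt T$, then $T\le4H_*^2$, and four such increments suffice. If $H\le\sqrt T$, we additionally apply \eqref{eq:RM} to the multiples of $H^2$ and sum over $h$. In both cases,
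\[
\ex\max_{h\le H}\max_{k\le T}\|S'_h(k)\|\le C\sqrt T\,r_\infty(H,T).
\]

\emph{Step 3: the part $S''_h$.} Let $\kappa_j$ denote the $j$th cumulant. For each fixed $j\ge2$, uniformly in $h$ and $k$,
\begin{equation}\label{eq:kappa}
\|\kappa_j(S_h(k))\|\le CT .
\end{equation}
To see this, expand $\cum(Y_{t_1,h},\dots,Y_{t_j,h})$ as the sum, over the indecomposable partitions of the table with rows $(X_{t_a},X_{t_a+h})$, of the products of the cumulants of the blocks \citep[Theorem 2.3.2]{Bri}. Singletons contribute zero. Order the blocks of a partition so that the first meets row one and each later block meets a row met before. Keep $t_1$ fixed and, starting from the last block, sum over the indices of the rows that a block meets for the first time. By (A3), a block of size $i$ contributes a factor of at most $D_i$. The final sum over $t_1$ gives \eqref{eq:kappa}.

The same argument applies to sums over any interval, with $T$ replaced by its length. In a fixed finite dimension, it yields $\ex\|S_h(k)-S_h(k')\|^{2j}\le C|k-k'|^j$ for every $j$, and chaining gives the bound $O(H^\eps)$ mentioned after the theorem.

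In the present case, let $\zeta_a$ be the coordinates of $S''_h(k)$ in an orthonormal basis of the range of $\Pi\otimes\Pi$. There are at most $T$ of them. We have $\sum_a\kappa_2(\zeta_a)\le\Lambda T$ by \eqref{eq:var}, and $\sum_a\kappa_j(\zeta_a)^2\le CT^2$ by \eqref{eq:kappa} and Bessel's inequality. H\"older's inequality gives
\[
\sum_a|\kappa_j(\zeta_a)|^{2/j}\le CT^{1-1/j}T^{2/j}\le CT^{4/3},\qquad 3\le j\le60 .
\]
By Minkowski's inequality and the moment--cumulant formula,
\[
\big(\ex\|S''_h(k)\|^{60}\big)^{1/30}\le\sum_a(\ex\zeta_a^{60})^{1/30}\le C\sum_a\sum_{j=2}^{60}|\kappa_j(\zeta_a)|^{2/j}\le CT^{4/3}.
\]
As there are at most $T^2$ pairs $(h,k)$, we get $\ex\max_{h,k}\|S''_h(k)\|\le CT^{1/30+2/3}=CT^{7/10}$. This is at most $C\sqrt{H_*T}$, because $H>T^{2/5}$. Together with Step 2 and \eqref{eq:bias}, this proves the upper bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
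Abbreviate $r_q=r_q(H,T)$. Use the models of Section~\ref{sec:ex} with $H_*$ in place of $H$, taking $J=1$ if $q=2$ and $J=\lfloor(T/H_*^2)^{1/3}\rfloor$ if $q=\infty$. Then \eqref{eq:HJ} holds, and Lemma~\ref{lem:signal} gives $\sqrt T\tn{M_h}_q\ge2c_0L^{-2}r_q$ for an absolute constant $c_0>0$. Apply Chebyshev's inequality to $\tn{\hat M_{h,T}-M_h}_2$ if $q=2$, and to the error at a maximizer of $\|M_h(\cdot)\|$ if $q=\infty$. This yields
\begin{equation}\label{eq:keyQ}
\Q_\xi\big(\Sc^q_{H,T}\le c_0L^{-2}r_q\big)\le CL^4r_q^{-2},\qquad\xi\in\Xi.
\end{equation}
Hence the white noise of Proposition~\ref{prop:main} satisfies
\begin{equation}\label{eq:key}
\pr\big(\Sc^q_{H,T}\le c_0L^{-2}r_q\big)\le5/L+CL^4r_q^{-2}.
\end{equation}
With $L=10$, the claim follows whenever $r_q$ exceeds a suitable absolute constant. Otherwise, take constant functions $X_t\equiv U_t$ with i.i.d.\ signs, for which $\ex\Sc^2_{1,T}\ge c$ by Khintchine's inequality.
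\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $w_i=2^{-i-1}$ and $L_i=i+7$. Choose $3\le T_1<T_2<\dots$ with $r_q(H_{T_i},T_i)\ge iL_i^2b_{T_i}/w_i$. Let $X^{[i]}$ be the series in \eqref{eq:key} for the parameters $L_i,T_i,H_{T_i}$, and combine independent versions by Lemma~\ref{lem:glue}. Then
\[
\pr\big(\Sc^q_{H_{T_i},T_i}\le c_0\,i\,b_{T_i}\big)\le5/L_i+C/i^2\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Put $\Sc^*=\max_{h\le H_T}\tn{\hat B_h^{(1)}}_\infty$. By Markov's inequality,
\[
\pr(\bar p^{\,q}_{H_T,T}\ge\alpha)\le\alpha^{-1}\pr(\Sc^*\ge\Sc^q_{H_T,T}),
\]
so it suffices to make the last probability vanish along a subsequence.

The coefficient of $T^{-1/2}R_l^{(1)}$ in $\hat B_h^{(1)}$ has the form $Z_{l,h}=m^{-1/2}\sum_tc_tY_{t,h}$, with deterministic weights depending on $l$ and $h$. Each local mean has at least $(n+1)\wedge(T-h)$ terms, and each $Y_{t,h}$ enters at most $(2n+1)\wedge(T-h)$ local means. Therefore $|c_t|\le2$, $\sum_t|c_t|\le2m$ and $\sum_tc_t^2\le4m$. Conditionally on the data, Doob's inequality and the equivalence of Gaussian moments bound the $j$th moment of $\tn{\hat B_h^{(1)}}_\infty$ by $C(T^{-1}\sum_l\|Z_{l,h}\|^2)^{j/2}$. Consequently,
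\begin{equation}\label{eq:bootmom}
\ex(\Sc^*)^j\le C\sum_{h\le H_T}\max_l\ex\|Z_{l,h}\|^j,\qquad j\in\{2,8\}.
\end{equation}

Suppose first that $(H_T)$ is bounded, so that $q=\infty$. For any stationary white noise in $\Pc(\Lambda_0)$, \eqref{eq:var} and \eqref{eq:bootmom} show that $\Sc^*$ is stochastically bounded. Theorem~\ref{thm:single} with $b_T=\sqrt{\log(eT)}$ gives the assertion.

Now let $(H_T)$ be unbounded. Since $\Sc^\infty_{H,T}\ge\Sc^2_{H,T}$, we may take $q=2$. We apply Lemma~\ref{lem:glue} to the series $X^{[i]}$ in \eqref{eq:key}, with $J=1$, $L_i=i+7$, $w_1=1/2$ and $w_{i+1}=w_i/T_i$. The sample sizes $3\le T_1<T_2<\dots$ are chosen inductively.

Fix $i$, and write $T=T_i$ and $r=r_2(H_T,T)$. At a cost of $5/L_i$ in probability, we may replace the sample of $X^{[i]}$ by one from $\Q_\xi$, provided that our bounds are uniform in $\xi=(h_0,\phi,\psi)$. After this replacement, $\ex Y_{t,h}=0$ for $h\ge1$, $h\ne h_0$, and $\|\ex Y_{t,h_0}\|\le2\rho\le2r/\sqrt T$.

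Restricted to $(\mathcal I_1\cup\dots\cup\mathcal I_i)^2$, each $Y_{t,h}$ shares innovations with a bounded number of the other $Y_{s,h}$. The bound depends only on $X^{[1]},\dots,X^{[i-1]}$. Split the indices into classes without shared innovations, and apply the Marcinkiewicz--Zygmund inequality in Hilbert space to each class. This bounds the eighth moment of the corresponding part of $Z_{l,h}-\ex Z_{l,h}$ by a constant with the same dependence.

The later intervals have total length at most $1/T$. By the uniform pointwise moment bounds, the remaining part of $Y_{t,h}$ has $L^8$-norm at most $CT^{-1/2}$. It contributes at most $C\sqrt{m/T}\le C$ to the $L^8$-norm of $Z_{l,h}$. Altogether,
\[
(\ex\|Z_{l,h}\|^8)^{1/8}\le A_i+4r\sqrt{m/T}\,\id(h=h_0),
\]
where $A_i$ does not depend on $\xi$ or on $T_i,T_{i+1},\dots$ As $H_T\le4r^4$, \eqref{eq:bootmom} gives $\ex\Sc^*\le C(A_i\sqrt r+r\sqrt{m/T})$. Comparing both statistics with $c_0w_iL_i^{-2}r$ and using \eqref{eq:keyQ}, we obtain for the original series
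\[
\pr\big(\Sc^*\ge\Sc^2_{H_T,T}\big)\le\frac5{L_i}+\frac{CL_i^4}{r^2}+\frac{CL_i^2}{w_i}\Big(\frac{A_i}{\sqrt r}+\sqrt{\frac mT}\Big).
\]
Since $r_2(H_T,T)$ is unbounded and $m=o(T)$, we can choose $T_i$ such that the right-hand side is at most $6/L_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the lower bound, use Section~\ref{sec:ex} with $H_\dagger$ in place of $H$, with $J=\lfloor(T/H_\dagger^3)^{1/4}\rfloor$ and $L=8\vee\lceil5/\eps\rceil$. Then \eqref{eq:HJ} holds, and
\[
h\{\sup|\theta|+\operatorname{Lip}(\theta)\}\le9H_\dagger\rho J^2=9L^{-2}(H_\dagger^3J^4/T)^{1/2}\le1 .
\]
By Lemmas~\ref{lem:alt} and~\ref{lem:signal}, the model associated with any $\xi\in\Xi$ lies in $\Pc_1(cL^{-2}\delta_q)$. The white noise of Proposition~\ref{prop:main} lies in $\Pc_0$. The risk of any test is therefore at least $1-5/L\ge1-\eps$.

For the upper bound, let $\delta=C_{\eps,\Lambda}\delta_q$ with $C_{\eps,\Lambda}>2\Lambda$. If $H_\dagger<h\le H$, then $H_\dagger=\lfloor T^{1/3}\rfloor$, and \eqref{eq:bias} gives $\tn{M_h}_q\le\Lambda T^{-1/3}\le2\Lambda\delta_q$. Thus $\max_{h\le H_\dagger}\tn{M_h}_q$ is at least $\delta$ on $\Pc_1(\delta)$, and it is zero on $\Pc_0$. It suffices to estimate this maximum with mean absolute error at most $C\delta_q$. One then rejects if the estimate exceeds $\delta/2$, and applies Markov's inequality.

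For $q=2$, the estimator $T^{-1/2}\Sc^2_{H_\dagger,T}$ has this property by Theorem~\ref{thm:rate}. For $q=\infty$, let $J_h=\lceil T/h^3\rceil$ and use
\[
\max_{h\le H_\dagger}\max_{j\le J_h}\|\hat M_{h,T}(j/J_h)\|.
\]
By \eqref{eq:bias}, discretizing $M_h$ causes an error of at most $\Lambda/(hJ_h)\le\Lambda H_\dagger^2/T\le\Lambda\delta_2$. By \eqref{eq:bias} and \eqref{eq:RM}, the second moment of the largest estimation error on the grids is at most
\[
\frac CT\sum_{h\le H_\dagger}\log^2(eT/h^3)\le C\delta_\infty^2,
\]
where we used $\sum_{h\le H_\dagger}\log^2(H_\dagger/h)\le2H_\dagger$.
\end{proof}

In the remaining proofs we use the bound
\begin{equation}\label{eq:cumcrude}
\|\cum(Z_1,\dots,Z_j)\|\le j^j\prod_{a=1}^j(\ex\|Z_a\|^j)^{1/j},
\end{equation}
valid for real or $L^2$-valued variables. It follows by expressing the cumulant through moments and applying H\"older's inequality.

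\begin{proof}[Proof of Lemma~\ref{lem:alt}]
Since $\operatorname{Lip}(\theta)\le1$ and $x\mapsto\sqrt{1-x^2}$ is $1$-Lipschitz on $[-1/2,1/2]$, we have $\|X_t^{(u)}-X_t^{(v)}\|\le|u-v|(1+\|g_t\|)$. Also $\ex\|X_t^{(u)}\|^j\le(C\sqrt j)^j$. This gives (A1) and (A2).

The model is linear in independent innovations, so only innovations common to all arguments contribute to a cumulant. A cumulant thus vanishes unless all its time indices lie in $\{s,s+h\}$ for some $s$, and \eqref{eq:cumcrude} gives $D_j\le(Cj)^{3j/2}$. If the indices are not all equal, the only common innovation is $U_s$. The cumulant in (iii) then contains a value of $\theta$ as a factor, and the one in (ii) either vanishes or contains the factor $\theta(u_1)-\theta(v)$. The left-hand side of (i) is zero. Hence (i)--(iii) hold with $\eta_k$ equal to $C$ at the origin, to $C/h$ at the other points of $\{0,\pm h\}^{k-1}$, and to zero elsewhere.

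In (iv), the integral is at most $C$ for $t_1=t_2$. Let $t_1<t_2$, put $s_a=t_a+h_a$, and omit the index $T$. The variables $X_{t_1}(\tau_1)$ and $X_{t_2}(\tau_1)$ have no common innovation, so every cumulant containing both vanishes. The only term that can remain in the covariance is
\[
\cov\big(X_{t_1}(\tau_1),X_{s_2}(\tau_2)\big)\,\cov\big(X_{t_2}(\tau_1),X_{s_1}(\tau_2)\big).
\]
As $s_2\ge t_2>t_1$, the first factor vanishes unless $\tau_1\in I_1$, $\tau_2\in I_2$ and $s_2=t_1+h$. In that case $t_2-t_1\le h$, and both factors are at most $|\psi(\tau_2)|/h$ in absolute value. It thus suffices to add $h^{-2}\id(|t|\le h)$ to $\eta_2(t)$. The sums in \eqref{eq:eta} are bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
We have $M_h(u)=\rho F(u)\,\id_{I_1}\otimes\psi$, where $\|\id_{I_1}\otimes\psi\|\ge1/3$ and
\[
F(u)=\int_0^uf(v+\phi)\,\mathrm dv=u-\sum_{k=1}^J\frac{\cos(2\pi k(u+\phi))}{2\pi k}+\text{const}.
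\]
The first Fourier coefficient of $F$ has modulus at least $1/(2\pi)-1/(4\pi)$, which proves the first bound. Next, choose $u_0,u_1\in[0,1]$ with $u_0+\phi\in\Z$ and $|u_1-u_0|=1/2$. Then
\[
2\sup|F|\ge F(u_1)-F(u_0)\ge\sum_{k\le J,\ k\text{ odd}}\frac1{\pi k}-\frac12\ge\frac{\log J}{2\pi}-\frac12 .
\]
Together with $F(1)=1$, this proves the second bound.

Finally, $Y_{s,h}$ and $Y_{t,h}$ are independent unless $s-t\in\{0,\pm h,\pm2h\}$, so the variance of $\hat M_{h,T}(u)$ is at most $C/T$. Since $\ex Y_{t,h}=\theta((t+h)/T)\,\id_{I_1}\otimes\psi$, its bias is at most $9\rho J^2(h+1)/T$. By \eqref{eq:HJ}, we have $HJ^2\le T^{2/3}$ and $\rho\le T^{-1/4}$, so the bias is at most $CT^{-7/12}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For a symmetric $N\times N$ matrix $A$, let $A^\circ$ be the matrix obtained by setting the diagonal to zero. We identify such matrices with vectors $(A_{st})_{s<t}\in\R^d$, where $d=\binom N2$, and write $|\cdot|$ for the Euclidean norm. The symbol $\preceq$ denotes the positive semidefinite order.

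Take the following independent variables: vectors of i.i.d.\ signs $U=(U_t)_{1-H\le t\le N}$ and $U'=(U'_t)_{1\le t\le N}$, a uniform lag $h\in\{1,\dots,H\}$, a uniform phase $\phi\in[0,1)$, and a Bernoulli variable $\iota$ with mean $1/L$. Put
\[
\theta_t=\rho f(t/T+\phi),\qquad a=(\theta_tU_{t-h})_{1\le t\le N},\qquad A=\ex[aa^\top\mid U].
\]

\emph{Step 1: the matrix $A$ is small.} Averaging over $\phi$ gives
\[
\ex[\theta_s\theta_t]=\rho^2\sum_{|k|\le J}\lambda_ke^{2\pi\mathrm ik(s-t)/T},
\]
with $\lambda_0=1$ and $\lambda_k=1/4$ otherwise. Since $\rho^2N/H=L^{-2}$,
\[
A=L^{-2}\sum_{l=1}^H\sum_{|k|\le J}\lambda_k\,v_{lk}v_{lk}^*,\qquad v_{lk}=N^{-1/2}\big(U_{t-l}\,e^{2\pi\mathrm ikt/T}\big)_{1\le t\le N}.
\]
For fixed $l$, the vectors $v_{lk}$ are orthonormal, because $T$ divides $N$ and $2J<T$. For $l\ne l'$, the products $U_{t-l}U_{t-l'}$ are uncorrelated in $t$, so $\ex|\langle v_{lk},v_{l'k'}\rangle|^2=1/N$. Let $\Ec$ be the event that the Gram matrix of all the $v_{lk}$ is within Frobenius distance one of the identity. It depends only on $U$, and
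\begin{equation}\label{eq:good}
\pr(\Ec^c)\le\frac{9H^2J^2}N\le\frac9{L^2}\le\frac2L,\qquad (L-1)\|A\|_\op\le\frac2L\le\frac14\quad\text{on }\Ec .
\end{equation}

\emph{Step 2: cancelling the conditional mean.} Define
\[
\Delta=\id_\Ec\,\big\{(1-\iota)\,aa^\top-\iota\,(L-1)A\big\}^\circ .
\]
Then $\ex[\Delta\mid U]=0$. Given $h$ and $\phi$, the products $U_{s-h}U_{t-h}$, $s<t$, are orthonormal. Moreover, $\int_0^1f^4\le(2J)^2(1+J/2)\le6J^3$. For a unit vector $y\in\R^d$, it follows from \eqref{eq:HJ} that
\[
\ex\langle y,(aa^\top)^\circ\rangle^2=\sum_{s<t}y_{st}^2\,\ex[\theta_s^2\theta_t^2]\le6\rho^4J^3\le\frac6{L^6N}.
\]
By Jensen's inequality, the same bound holds for $A^\circ$. As $(1-1/L)+(L-1)^2/L\le L$, we obtain
\[
\cov(\Delta)\preceq\frac6{L^5N}\,\Id\preceq\frac\beta L\,\Id,\qquad\text{where }\beta=\frac1{400N}.
\]
Hence the $d\times d$ matrix $\Omega=(2\beta-\beta^2)\Id-L\cov(\Delta)$ satisfies $0\preceq\Omega\preceq2\beta\,\Id$.

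\emph{Step 3: a small random matrix with covariance $\Omega$.} We claim that there is an orthonormal basis $z_1,\dots,z_d$ of $\R^d$ such that all the $N\times N$ matrices $\Sigma_l=\sqrt d\,\Omega^{1/2}z_l$ have operator norm at most $1/2$. We use two standard facts.
\begin{itemize}
\item If $z$ is uniform on the unit sphere of $\R^d$, then $\pr(\sqrt d\,|\langle z,y\rangle|>x|y|)\le2e^{-x^2/2}$ for $x>0$ \citep[Lemma 2.2]{Ball}.
\item There is a set $\mathcal N$ of at most $9^N$ unit vectors in $\R^N$ such that $\|\Sigma\|_\op\le2\max_{x\in\mathcal N}|x^\top\Sigma x|$ for all symmetric $\Sigma$ \citep[Lemmas 5.2 and 5.4]{Ver}.
\end{itemize}
For $x\in\mathcal N$, we have $x^\top\Sigma_lx=\sqrt d\,\langle z_l,\Omega^{1/2}y\rangle$ with $y_{st}=2x_sx_t$. Here $|y|^2\le2$, so $|\Omega^{1/2}y|^2\le4\beta$. For a uniformly random orthonormal basis, the probability that $|x^\top\Sigma_lx|>1/4$ for some $l$ and some $x\in\mathcal N$ is therefore at most
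\[
2d\,9^Ne^{-1/(128\beta)}\le N^29^Ne^{-3N}<1 .
\]
This proves the claim. Fix such a basis, and let $\Sigma$ be drawn uniformly from the list $\pm\Sigma_1,\dots,\pm\Sigma_d$, independently of everything else. Then $\ex\Sigma=0$, $\cov(\Sigma)=\Omega$ and $\|\Sigma\|_\op\le1/2$.

\emph{Step 4: a random correlation matrix.} Let $\chi=(U'U'^\top)^\circ$ and
\[
G=\Id+\Delta+\iota\,\Sigma-\iota\beta\chi .
\]
The matrix $G$ has unit diagonal, and it is positive semidefinite. Indeed, if $\iota=0$, it equals $aa^\top+\operatorname{diag}(1-\theta_t^2)$ on $\Ec$ and the identity on $\Ec^c$. If $\iota=1$, then by \eqref{eq:good}
\[
G\succeq\Id-\id_\Ec(L-1)A+\Sigma-\beta U'U'^\top\succeq\big(1-\tfrac14-\tfrac12-\tfrac1{400}\big)\Id .
\]
Consider $W=\chi+G^\circ=(1-\iota\beta)\chi+\Delta+\iota\Sigma$. The vector $\chi$ is centred, has identity covariance, is uncorrelated with each $U'_t$, and is independent of $(U,\iota,\Delta,\Sigma)$. The three summands of $W$ are thus uncorrelated, with covariances $\{1-(2\beta-\beta^2)/L\}\Id$, $\cov(\Delta)$ and $\Omega/L$. It follows that
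\begin{equation}\label{eq:W}
\ex[W\mid U]=0,\qquad\ex[WU'_t]=0\ \text{ for all }t,\qquad\cov(W)=\Id .
\end{equation}
The same identities hold with $\chi$ in place of $W$.

\emph{Step 5: one block.} Conditionally on all variables so far, draw $p$ independent vectors from $\mathcal N(0,G)$, one for each cell. Let $V_t$ be the step function on $I_2$ formed by their $t$th entries, and put
\[
B_t=U_t\id_{I_1}+U'_t\id_{I_2}+V_t,\qquad1\le t\le N.
\]
The choice $G=\Id$ would give the i.i.d.\ sequence $X^*$. Since $G_{tt}=1$, each $B_t(\tau)$ has the law of $X^*_t(\tau)$. The block also has the following matching property.
\begin{enumerate}
\item[(M)] If $\tau_1$ and $\tau_2$ do not lie in the same cell, then any product of at most two of the variables $B_t(\tau_1)$ and at most two of the variables $B_t(\tau_2)$ has the same expectation as the corresponding product for $X^*$.
\end{enumerate}
This is clear if both points lie in $I_1$. Otherwise, condition on $(U,U',G)$. The two families become independent, and a family belonging to $I_1$ is a function of $U$. For $\tau\in I_2$, the conditional means of $B_t(\tau)$, $B_t(\tau)^2$ and $B_s(\tau)B_t(\tau)$, $s\ne t$, are $U'_t$, $2$ and $W_{st}$. For $X^*$, they are $U'_t$, $2$ and $\chi_{st}$. Hence (M) follows from \eqref{eq:W}.

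On $\Ec\cap\{\iota=0\}$, we may realize $V_t$ as
\[
\theta_tU_{t-h}\psi+\sqrt{1-\theta_t^2}\,g_t,
\]
where $\psi,g_1,\dots,g_N$ are further independent copies of $g$. Let $\tilde B$ be the block defined by this formula on the whole probability space. By \eqref{eq:good}, $\pr(B\ne\tilde B)\le3/L$.

\emph{Step 6: a stationary version.} Mark each integer independently with probability $1/(LT)$. Independently of the marks and of each other, take copies $(B^{(s)},\tilde B^{(s)})$, $s\in\Z$, of $(B,\tilde B)$ and the sequence $X^*$. If $\{t-N,\dots,t-1\}$ contains a mark, let $s$ be the largest one and put $X_t=B^{(s)}_{t-s}$. Otherwise, put $X_t=X^*_t$.

Then $X_t$ is a fixed function of i.i.d.\ innovations indexed by $t-N,\dots,t$, so the series is strictly stationary and $N$-dependent. Given the marks, it is a concatenation of independent initial segments of blocks and of members of $X^*$. It therefore inherits the pointwise marginals and (M). In particular, it is a white noise. For two points in the same cell, this is the case of (M) with both factors at $\tau_1$.

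The probability of a mark in $\{1,\dots,T-1\}$ is at most $1/L$. The probability of no mark in $\{T-N,\dots,0\}$ is at most $e^{1-L}\le1/(2L)$. Outside these events, $X_1,\dots,X_T$ are consecutive entries of one block, at a position determined by the marks. Any $T$ consecutive entries of $\tilde B$ form a sample from \eqref{eq:alt} with $\theta=\rho f(\cdot+\phi)$, where $h$ and $\phi$ are uniform and $\psi$ is a copy of $g$; the position only shifts the uniform phase. Finally, $\|g\|^2$ has mean $1/2$ and variance $1/(2p)$, so $\|\psi\|\notin[1/2,1]$ has probability at most $8/p\le1/(2L)$. Let $\nu$ be the law of $(h,\phi,\psi)$ conditioned on $\Xi$. The errors add up to $3/L+1/L+1/(2L)+1/(2L)=5/L$.

\emph{Step 7: the regularity conditions.} Conditions (A1), (i) and (ii) are trivial. We have $\ex|X_t(\tau)|^j\le(2\sqrt j)^j$, which gives (A2).

Let $\mathcal D_j\subset[0,1]^j$ be the set on which two coordinates lie in the same cell. Its measure is at most $j^2/p$. Outside $\mathcal D_j$, the variables $X_{t_1}(\tau_1),\dots,X_{t_j}(\tau_j)$ are conditionally independent given the marks, the signs and the matrices $G$. Their joint cumulant therefore equals that of their conditional means. These are signs, independent over time. The cumulant thus vanishes unless $t_1=\dots=t_j$, and is at most $j^j$ in absolute value in that case.

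On $\mathcal D_j$, the cumulant is bounded by $2^jj^{3j/2}$ by \eqref{eq:cumcrude}. By $N$-dependence, it vanishes unless all $|t_a-t_j|\le jN$. As $p=4^N$ and $N^j2^{-N}\le j^j$, we may take
\[
D_j= j^j+(3jN)^{j-1}\,2^jj^{3j/2}\,j\,2^{-N}\le(7j)^{4j}.
\]
The same bounds give (iii) with
\[
\eta_k(t_1,\dots,t_{k-1})=C\,\id(t_1=\dots=t_{k-1}=0)+C2^{-N}\id\big(\max_a|t_a|\le4N\big),
\]
for which the sums in \eqref{eq:eta} are at most $C(1+N^42^{-N})\le C$.

It remains to check (iv), where only $t_1<t_2$ needs attention. Outside $\mathcal D_2$, property (M) shows that the covariance equals that for $X^*$. The latter is zero: if $Y_1$ involves only time $t_1$, it is independent of $Y_2$, and otherwise $X^*_{t_1}$ is a centred factor independent of all others. The same dichotomy, now according to whether $Y_1$ involves a time beyond $t_1+N$, shows that the covariance vanishes on $\mathcal D_2$ if $t_2-t_1>2N$. In the remaining cases, the integral over $\mathcal D_2$ is at most $C/p$. Hence (iv) holds with the above $\eta_2$.
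\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
The series is a shift-equivariant function of an i.i.d.\ sequence, so it is strictly stationary and ergodic. It is a white noise, and the pointwise marginals give (A2). By independence, a cumulant kernel of order $j\ge2$ vanishes unless all its arguments lie in the same interval. Its norm is therefore at most $\sum_iw_i^{j/2}\|\cum(X^{[i]}_{t_1},\dots,X^{[i]}_{t_j})\|$. As $\sum_iw_i\le1$, the bounds of Step 7 above carry over, with $\eta_k=\sum_iw_i\eta_k^{[i]}$.

In (iv), the square $\mathcal I_i^2$ contributes at most $w_i^2\eta_2^{[i]}(t_2-t_1)$. On $\mathcal I_i\times\mathcal I_{i'}$ with $i\ne i'$, the variables $Y_1,Y_2$ are centred, and $\ex[Y_1Y_2]$ contains the factor $\ex[X_{t_1}(\tau_1)X_{t_2}(\tau_1)]$. This vanishes for $t_1\ne t_2$, so it suffices to increase $\eta_2(0)$ by an absolute constant. The last assertion follows by restricting $\hat M_{h,T}(u)$ to $\mathcal I_i^2$.
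\end{proof}

\end{document}
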